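# The Temperature of Boost-and-Skip: Tempered Diffusion Sampling from Initialization Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Boost-and-Skip generates minority samples by starting a reverse diffusion late, from noise of inflated variance. It was proposed as an alternative to temperature sampling. We show that on high-dimensional data with many modes, *it is itself a temperature sampler*. Let $N$ modes with weights $p_i$ be placed independently according to a law with bounded posterior covariance. Then mode $i$ is generated with probability asymptotically proportional to $p_i^{1/\tau}$, times a positional factor that does not depend on the weights. The temperature is $\tau=\max\{1,\lambda/\lambda_c\}$, where $\lambda$ is the starting signal-to-noise ratio and $\lambda_c$ solves an entropy equation. Below $\lambda_c$, the sampler does not favor a mode for being rare. Our bound is non-asymptotic, controls the relative error of each mode, and is uniform across the transition. For modes on a sphere, the positional factor disappears and $\tau$ has a closed form.

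## 1 Introduction

Minority generation asks a diffusion model to produce the rare parts of its training distribution more often. Um, Kim and Ye (2025) found a very cheap way to do this. Their sampler, Boost-and-Skip, multiplies the initial noise by $\gamma>1$, omits the first few timesteps, and otherwise runs the usual reverse SDE.

The classical tool for the same task is temperature sampling, which targets $p^{1/\tau}$. Um et al. show that dividing the score by $\tau$ does not produce the tempered marginals, and they offer Boost-and-Skip in its place. Other approaches repair temperature sampling by changing the dynamics or running many particles (Skreta et al., 2025; Xu et al., 2025; Li et al., 2026).

The existing explanation of Boost-and-Skip is a variance formula for Gaussian data. For a Gaussian, a point is rare exactly when it is far from the mean, so the formula cannot say which property the sampler responds to. We separate the two by asking:

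> If a mode is made 100 times rarer without being moved, how much less often does Boost-and-Skip generate it?

The answer is $100^{1/\tau}$ times less often, with the same $\tau$ for every mode. For example, place $N$ point masses at random on the sphere of radius $\sqrt d$, and start at signal level $\alpha$. The output is asymptotically the tempered distribution, with

$$
\tau=\max\Big\{1,\ \gamma\,\frac{\alpha/(1-\alpha^2)}{\alpha_*/(1-\alpha_*^2)}\Big\},\qquad \alpha_*=\sqrt{1-N^{-2/d}}. \tag{1}
$$

The threshold is a freezing transition of random-energy type (Derrida, 1981; Biroli and Mézard, 2024). Appendix A separates what is known about that transition from what is proved here.

We make three contributions.

- We show that no weight-independent initialization can temper $N\ge d+2$ modes exactly.
- We prove that Boost-and-Skip nevertheless tempers up to exponentially many modes with vanishing relative error, and we identify its temperature.
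- We show that the positional effect described by the Gaussian formula saturates exactly where tempering begins.

## 2 Background

The variance-preserving diffusion has forward kernel $\mathbf x(t)\mid \mathbf x(0)\sim\mathcal N(\alpha(t)\mathbf x(0),(1-\alpha(t)^2)I)$. Boost-and-Skip runs its reverse SDE from $\hat{\mathbf x}(T_{\rm skip})\sim\mathcal N(0,\gamma^2I)$. We write $\alpha=\alpha(T_{\rm skip})\in(0,1)$ and allow any $\gamma\ge\alpha$. The score is exact throughout, so the reverse SDE started at a point samples the posterior of $\mathbf x(0)$ given that point.

**Mixture data.** Let

$$
p_{\rm data}=\sum_{i=1}^N p_i\,\mathcal N(x_i,\delta^2I),\qquad x_i\in\mathbb R^d,\quad p_i>0,\quad 0\le\delta\le1 .
$$

Let $q_i$ be the probability of generating mode $i$, defined as the posterior probability of component $i$ averaged over generated samples. For distinct point masses, it is the probability of outputting $x_i$. Put

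$$
\lambda=\frac{\alpha^2}{1-\alpha^2+\alpha^2\delta^2},\qquad \rho=\frac\gamma\alpha\ge1,\qquad Y=\frac{\hat{\mathbf x}(T_{\rm skip})}{\alpha}\sim\mathcal N(0,\rho^2I).
$$

We call $\lambda$ the starting signal-to-noise ratio (SNR). Bayes' rule gives

$$
q_i=\mathbb E_Y G_i,\qquad G_i=\frac{p_i e^{-\lambda|Y-x_i|^2/2}}{\sum_j p_j e^{-\lambda|Y-x_j|^2/2}}. \tag{2}
$$

The tempered weights are $p_i^{(\tau)}=p_i^{1/\tau}/\sum_jp_j^{1/\tau}$.

## 3 Method

### 3.1 Towards tempering by initialization

One might try to design the law of $Y$ so that (2) is exactly tempered. This is impossible, even if a fixed bias is allowed for each mode.

**Proposition 3.1.** *Fix $N\ge d+2$ centers, $\lambda>0$, and any law for $Y$. Suppose there are $\tau>0$ and $a_1,\dots,a_N>0$ such that $q_i\propto a_ip_i^{1/\tau}$ for all weights $p$. Then $\tau=1$.*

The proof is in Appendix B.1. Exact tempering needs $N-1$ dimensions of noise, and the initialization supplies only $d$. We now show that order $\log N$ dimensions suffice asymptotically.

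### 3.2 The temperature of Boost-and-Skip

Draw the centers independently from a law $\mu$, which we call the *envelope*. The weights are deterministic, so the position of a mode carries no information about its rarity.

**The critical SNR.** For $b\ge0$, let $\pi_{y,b}(dx)\propto e^{-b|y-x|^2/2}\mu(dx)$ be the posterior under the envelope. Define

$$
\nu_b=\mathbb E\,\pi_{Y,b},\qquad J(b)=\mathbb E\,\mathrm{KL}(\pi_{Y,b}\,\|\,\mu),\qquad \bar v(b)=\mathbb E\operatorname{tr}\operatorname{Cov}(\pi_{Y,b}).
$$

Thus $\nu_b$ is the output of Boost-and-Skip with parameters $(b,\rho)$ when the data law is $\mu$ itself. For Gaussian $\mu$, it is the law computed in Proposition 3.2 of Um et al. The function $J$ is increasing, and we define $\lambda_c=\lambda_c(\mu,\rho,N)$ by

$$
J(\lambda_c)=\log N. \tag{3}
$$

**Assumption 3.2.** For some $B\ge1$:

- **(A1)** $\mu$ is centered, and $\operatorname{Cov}(\pi_{y,b})\preceq BI$ for all $y$ and all $b\ge0$.
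- **(A2)** Equation (3) has a solution, $\lambda_c\rho\le B$, and $\bar v(b)\ge d/B$ for $b\le\lambda_c$.

Condition (A1) is a Lipschitz bound on the denoiser of the envelope. After centering, it holds for strongly log-concave laws, products of bounded variables, and the sphere of radius $\sqrt d$. Condition (A2) is automatic unless the envelope is degenerate or the modes are too numerous.

**Proposition 3.3.** *Assume (A1) and $\operatorname{tr}\operatorname{Cov}(\mu)\ge d/B$. There is $c=c(B)>0$ such that (A2) holds, with $2B$ in place of $B$, whenever $\log N\le cd$.*

**The positional factor.** Let $q^0$ denote (2) with equal weights, and put

$$
\phi(x)=N\,\mathbb E[q_1^0\mid x_1=x].
$$

Then $\phi\mu$ is the law of the selected center under equal weights. In particular, $\phi$ does not depend on $p$. We measure imbalance and accuracy by

$$
W=\log\frac{\max_ip_i}{\min_ip_i},\qquad \varepsilon=\frac{1+W}{(\log N)^{1/5}}.
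$$

**Theorem 3.4.** *Under Assumption 3.2, there are $c_0,C>0$ depending only on $B$ with the following property. Suppose $\varepsilon\le c_0$, let $\lambda>0$ be arbitrary, and set*

$$
\tau=\max\{1,\lambda/\lambda_c\}.
$$

*(a) For every mode $i$,*

$$
\mathbb E\,\Big|\frac{q_i}{p_i^{(\tau)}}-\phi(x_i)\Big|\le C\varepsilon .
$$

*(b) The positional factor satisfies*

$$
\mathrm{KL}\big(\phi\mu\,\big\|\,\nu_{\min\{\lambda,\lambda_c\}}\big)\le C(\log N)^{3/5}.
$$

Proposition 3.3 and Theorem 3.4 are proved in Appendices B.2 and B.3. The expectation over centers in (a) is outside the absolute value, so the statement describes a typical fixed data distribution. Summing over modes gives $\mathbb E\sum_i|q_i-p_i^{(\tau)}\phi(x_i)|\le C\varepsilon$.

The theorem describes two phases.

- **For $\lambda\le\lambda_c$, only position matters.** The amplification $q_i/p_i$ is asymptotically $\phi(x_i)$, whether the mode is common or rare. The positional effect is described by $\nu_\lambda$, as in the Gaussian analysis.
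- **For $\lambda>\lambda_c$, the excess SNR becomes temperature.** At fixed $\rho$, the positional law stays within relative entropy $O(d^{3/5})$ of $\nu_{\lambda_c}$, while the weights are raised to the power $\lambda_c/\lambda$.

### 3.3 Rationale behind the temperature law

This subsection is an informal guide to the proof above the threshold.

**Temperature from integration by parts.** Choosing among $N$ centers can move their law by at most $\log N$ in relative entropy. By (3), the centers competing for a given $Y$ therefore resemble draws from $\pi_{Y,\lambda_c}$, although the sampler compares them at the larger SNR $\lambda$.

Let $m_Y$ be the mean of that posterior. The competitors' vectors $x_j-m_Y$ are nearly orthogonal, with squared length about $\bar v=\bar v(\lambda_c)$. Moving $Y$ along $x_i-m_Y$ thus raises the log-weight of mode $i$ at rate $\lambda\bar v$ relative to all its competitors. This motion barely changes the Gaussian density of $Y$, but it contracts volume at rate $\lambda_c\bar v$. Integration by parts equates the two effects:

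$$
\frac{\partial\log q_i}{\partial\log p_i}\approx\frac{\lambda_c\bar v}{\lambda\bar v}=\frac1\tau .
$$

**Self-averaging.** A mode could still benefit from having unusually light neighbors. However, two independent initializations that select the same mode almost never share any other competitor. Each $q_i$ is therefore an average over exponentially many competitors.

## 4 Examples

We work out three families, with proofs in Appendix B.4. Throughout, $\varepsilon\le c_0$ and constants depend only on $B$.

**Corollary 4.1 (Spherical envelopes).** *Let $\mu$ be uniform on the sphere of radius $\sqrt d$, with $\delta=0$ and $\log N\le Bd$. With $\tau$ given by (1),*

$$
\mathbb E\big|q_i/p_i^{(\tau)}-1\big|\le C\varepsilon\quad\text{for all }i,\qquad\text{and hence}\qquad \mathbb E\,\mathrm{TV}(q,p^{(\tau)})\le C\varepsilon .
$$

Formula (1) shows how the two modifications interact. Boosting alone, with $\alpha\to0$, gives $\tau=1$. Skipping alone gives $\tau>1$ only when $\alpha>\alpha_*$, which is the collapse level of Biroli et al. (2024). When $\alpha$ and $(\log N)/d$ are small, the temperature depends only on the product $\alpha\gamma$:

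$$
\tau\approx\max\big\{1,\ \alpha\gamma\sqrt{d/(2\log N)}\big\}.
$$

In sufficiently high dimension, pure tempering requires no symmetry.

**Corollary 4.2 (Log-concave envelopes).** *Suppose Assumption 3.2 holds, $\gamma\ge1$, and $\mu$ has density $e^{-V}$ with $\nabla^2V\succeq I/B$. Then, for every $i$,*

$$
\mathbb E\big|q_i/p_i^{(\tau)}-1\big|\le C\varepsilon+C\tau^2\frac{\log N}{\sqrt d}.
$$

With exponentially many modes, the two parameters can set the temperature and the spread separately.

**Corollary 4.3 (Tuning for a Gaussian envelope).** *Let $\mu=\mathcal N(0,I)$, $\delta=0$, and $\log N\le Bd$. Given $\tau\ge1$, choose*

$$
\frac{\alpha^2}{1-\alpha^2}=\tau\,(N^{2/d}-1),\qquad \gamma=\frac{\alpha}{\alpha_*}.
$$

*Then Theorem 3.4 holds with temperature $\tau$ and with $\nu_{\lambda_c}=\mu$.*

For $\tau\log N\ll d$, this rule is simple: multiply the initial variance by about $\tau$, and start at $\tau$ times the collapse SNR.

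## 5 Conclusion

On mixtures with many randomly placed modes, Boost-and-Skip has a temperature. It equals one up to a critical starting SNR and grows linearly afterwards. In this setting, changing the initialization achieves the tempering of mode weights that score scaling was meant to provide.

The result has limitations. It assumes exact scores and centers placed independently of the weights. Condition (A1) excludes envelopes whose largest variance grows with $d$. For $\delta>0$, the theorem concerns mode probabilities and not the shape within a mode. The rate is slow, and we do not claim that the exponent $1/5$ is optimal. We report no experiments on trained models.

## Impact Statement

Below the threshold, a boosted sampler can produce unusual-looking outputs while leaving the expected share of a rare group of modes essentially unchanged. Visual diversity alone should therefore not be taken as evidence of better representation.

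## A Additional Discussion

### A.1 Related work

**Tempering diffusion models.** Xu et al. (2025) rescale the score over time, and Skreta et al. (2025) correct it with a particle system. Goyal and Yadav (2026) describe how tempering the data changes the noisy score. Li et al. (2026) scale the score and query the network at an SNR multiplied by $\tau$, using an approximation valid while the noised modes remain separated. The same SNR ratio occurs in Corollary 4.3, where it is used once and the score is unchanged. Dufour et al. (2026) observe that Gaussian logit noise acts like a temperature for nearly tied alternatives. We know of no earlier guarantee that a diffusion sampler tempers mode weights through its initialization.

**Freezing.** The closest work is Biroli and Mézard (2024). For equal-weight kernel sums with $\log N\propto d$, they identify a glass transition by a condition analogous to (3), and obtain stable fluctuations beyond it. Concetti and Franchini (2026) prove Poisson–Dirichlet limits for a linear random energy. It is also classical that multiplying the points of Ruelle's (1987) Poisson process, of intensity $u^{-1-\theta}du$, by $w$ multiplies its intensity by $w^\theta$. Together, these facts suggest our exponent on average over the centers.

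Those results describe the posterior at one query, with the centers random. A sampler requires the opposite order: the centers are fixed and the query is integrated out. Theorem 3.4 treats this quantity mode by mode. It allows growing weight ratios, dependent coordinates and $\log N\ll d$, and it includes the critical point. Its proof uses no Poisson limit.

**Sources of the techniques.** Our integration by parts is in the spirit of Ghirlanda and Guerra (1998), and the self-averaging step is a form of disorder chaos (Chatterjee, 2014). The subcritical argument uses the truncation of Chatterjee and Diaconis (2018). Lemma B.1 uses stochastic localization and Brownian transport (Eldan, 2013; Mikulincer and Shenfeld, 2024). Theorem 3.4(b) is analogous to the favorite-type theorem of Zamir and Rose (2001).

## B Proofs

### B.1 Proof of Proposition 3.1

Let $h_j=\log p_j$ and $S_j=-\lambda|Y-x_j|^2/2$. Let $\Gamma_j$ be independent standard Gumbel variables, independent of $Y$. The Gumbel-max identity gives

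$$
q_N=\mathbb P\big(S_j+\Gamma_j-S_N-\Gamma_N\le h_N-h_j\ \text{ for all }j<N\big).
$$

By hypothesis, the same formula holds with $S_j+\Gamma_j$ replaced by $\tau(\log a_j+\Gamma_j)$. The numbers $h_N-h_j$ are arbitrary, so the two vectors of differences have the same law.

Choose $u\ne0$ with $\sum u_j=0$ and $\sum u_jx_j=0$. Then $\sum u_jS_j$ is constant. Hence $\sum u_j\Gamma_j$ and $\tau\sum u_j\Gamma_j$ have the same positive variance, and $\tau=1$. ∎

### B.2 Envelope estimates and proof of Proposition 3.3

Constants $c,C$, including those implicit in $O(\cdot)$ and $\asymp$, depend only on $B$. We use three standard inequalities.

- **Concentration** (Ledoux, 2001). Under a density $e^{-V}$ with $\nabla^2V\succeq\sigma^{-2}I$, an $\ell$-Lipschitz function satisfies $\mathbb Ee^{s(g-\mathbb Eg)}\le e^{s^2\sigma^2\ell^2/2}$. This also holds for Wiener measure, with $\sigma=1$ and the Cameron–Martin norm.
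- **Maurey–Pisier** (Pisier, 1986). For independent standard Gaussian vectors $Z,Z'$ and convex $\Phi$, we have $\mathbb E\Phi(g(Z)-\mathbb Eg)\le\mathbb E\Phi(\frac\pi2\langle\nabla g(Z),Z'\rangle)$.
- **Efron–Stein** (Boucheron et al., 2013). For a function $g$ of independent variables, $\operatorname{Var}g\le\sum_j\mathbb E(g-g_j)^2$ whenever $g_j$ does not depend on variable $j$.

Call a random variable $Z$ *$n$-tame* if $\mathbb Ee^{sZ}\le e^{Cs^2n}$ for $|s|\le c$. This implies

$$
\mathbb EZ^2\le Cn,\qquad \mathbb P(|Z|>t)\le2e^{-c\min\{t^2/n,\,t\}}. \tag{4}
$$

A sum of boundedly many $n$-tame variables is $n$-tame. If $|u|\le C$, then $uZ$ is $u^2n$-tame.

Write $m_y$ and $v(y)$ for the mean and covariance trace of $\pi_{y,b}$.

**Lemma B.1.** *Assume (A1), and let $X\sim\pi_{y,b}$. Then $\mathbb Ee^{\langle u,X-m_y\rangle}\le e^{B|u|^2/2}$ for all $u$, and $|X-m_y|^2-v(y)$ is $d$-tame.*

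*Proof.* Let $b>0$. The Hessian of the log moment generating function is $\operatorname{Cov}(\pi_{y+u/b,b})\preceq BI$. This gives the first claim.

Let $z_t=tX+w_t$, where $w$ is an independent Brownian motion. Given $z_{[0,t]}$, the law of $X$ is proportional to $e^{\langle z_t,x\rangle-t|x|^2/2}\pi_{y,b}(dx)$. By (A1), its mean $a_t(z_t)$ is $B$-Lipschitz in $z_t$. The innovation process $\tilde w_t=z_t-\int_0^ta_s(z_s)\,ds$ is a Brownian motion. By Grönwall's inequality, $z_1$ is an $e^B$-Lipschitz function of $\tilde w$ in the supremum norm, and hence in the Cameron–Martin norm.

Thus $Q=|z_1-m_y|$ is subgaussian about its mean with a constant variance proxy. Also $\mathbb EQ^2=v(y)+d\le Cd$. It follows that

$$
Q^2-\mathbb EQ^2=2(\mathbb EQ)(Q-\mathbb EQ)+\big[(Q-\mathbb EQ)^2-\operatorname{Var}Q\big]
$$

is $d$-tame. Its conditional expectation given $X$ is $|X-m_y|^2-v(y)$, so Jensen's inequality gives the second claim. The case $b=0$ follows by Fatou's lemma. ∎

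Define

$$
H(x,y)=\langle x,y\rangle-\tfrac12\big(|x|^2-\bar v(0)\big),\qquad F_b(y)=\log\int e^{bH}d\mu,\qquad \iota_b=bH-F_b .
$$

Then $d\pi_{y,b}=e^{\iota_b}d\mu$ and $\int H\,d\mu=0$. Writing $\pi=\pi_{y,b}$, differentiation gives, for functions $g$ of $X$,

$$
\partial_b\mathbb E_\pi g=\operatorname{Cov}_\pi(g,H),\qquad \nabla_y\mathbb E_\pi g=b\operatorname{Cov}_\pi(X,g).
$$

Moreover, $|\operatorname{Cov}_\pi(X,g)|^2\le B\operatorname{Var}_\pi g$. In particular, $y\mapsto m_y$ is $Bb$-Lipschitz and has divergence $bv(y)$. At $y=0$, the tilt decreases the second moment, so $|m_0|^2\le Bd$.

We have the decomposition

$$
H-\mathbb E_\pi H=\langle X-m_y,y-m_y\rangle-\tfrac12\big(|X-m_y|^2-v(y)\big). \tag{5}
$$

For $b\le B$, Lemma B.1 therefore gives the first bound below. Integrating it in $b$ gives the others:

$$
\partial_b^2F_b=\operatorname{Var}_\pi H\le C(d+|y|^2),\qquad 0\le\partial_bF_b\le Cb(d+|y|^2),\qquad 0\le F_b\le Cb^2(d+|y|^2). \tag{6}
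$$

**Lemma B.2.** *Assume (A1) and $b\rho\le B$. Then*

$$
c\,b\rho^2\,\bar v(b)^2/d\le J'(b)\le Cb\rho^2d,\qquad |\bar v'(b)|\le C\rho d .
$$

*Proof.* Since $J=\mathbb E[b\,\partial_bF_b-F_b]$, we have $J'=b\,\mathbb E\operatorname{Var}_\pi H$. Also $\bar v'=\mathbb E\operatorname{Cov}_\pi(|X-m_Y|^2,H)$. Both upper bounds follow from (6) and Lemma B.1.

Gaussian integration by parts gives $\mathbb E\langle Y,m_Y\rangle=\rho^2b\,\bar v(b)$. Differentiate in $b$ and apply Cauchy–Schwarz:

$$
\rho^2\bar v=\mathbb E\operatorname{Cov}_\pi\big(\langle Y,X\rangle-\rho^2b|X-m_Y|^2,\ H\big)\le C\rho\sqrt d\,\big(\mathbb E\operatorname{Var}_\pi H\big)^{1/2}.
$$

This is the lower bound. ∎

*Proof of Proposition 3.3.* By Lemma B.2, there is $a_0=a_0(B)\in(0,1]$ such that $\bar v(b)\ge d/(2B)$ for $b\rho\le a_0$. The lower bound on $J'$ then gives $J(a_0/\rho)\ge cd$. So (3) has a solution with $\lambda_c\rho\le a_0$. ∎

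### B.3 Proof of Theorem 3.4

Put $L=\log N$, $\Delta=L^{3/5}$ and $\eta=L^{-1/5}$. Taking $c_0$ small makes $L$ large and gives $W\le c_0L^{1/5}$.

The symbol $\zeta$ denotes a bound of the form $C\exp(-cL^{1/5})$, with constants that may change from line to line. For small enough $c_0$, such a bound absorbs each of the finitely many factors $e^{CW}L^C$ below, and $\zeta\le\eta$.

Let $G_j^0$ denote $G_j$ with equal weights. We repeatedly use $e^{-W}G_j^0\le G_j\le e^WG_j^0$ together with exchangeability of the centers.

By Lemma B.2 and (A2), $J'(u)\asymp u\rho^2d$ on $(0,\lambda_c]$. From now on, fix $b$ by

$$
J(b)=L-2\Delta .
$$

Integrating the estimate for $J'$ yields

$$
b^2\rho^2d\asymp L\le Cd,\qquad 0\le1-b/\lambda_c\le C\Delta/L=C\eta^2. \tag{7}
$$

Abbreviate $\pi_y=\pi_{y,b}$, $\iota=\iota_b$ and $\bar v=\bar v(b)\asymp d$. Set $\ell_j=\iota(x_j,Y)$.

#### Step 1: Typical competitors

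Given $Y$, let $X,X'$ be independent draws from $\pi_Y$. We claim that the following variables are $L$-tame:

$$
\tfrac Ld\big(v(Y)-\bar v\big),\quad \tfrac Ld\big(|X-m_Y|^2-\bar v\big),\quad \tfrac Ld\langle X-m_Y,X'-m_Y\rangle,\quad b\langle Y,X-m_Y\rangle,\quad \iota(X,Y)-J(b). \tag{8}
$$

Since $|\nabla v|=b\,|\operatorname{Cov}_\pi(X,|X-m_y|^2)|\le Cb\sqrt d$, Gaussian concentration makes $v(Y)-\bar v$ $d$-tame. Together with Lemma B.1 and $L\le Cd$, this handles the first two variables. For the third, condition on $(Y,X')$ and apply the two parts of Lemma B.1 in turn.

For the last two, (7) gives

$$
\mathbb E\exp\big(Cs^2b^2(d+|Y|^2)\big)\le e^{C's^2L}\qquad(|s|\le c). \tag{9}
$$

Conditioning on $Y$ now handles the fourth variable. By (5), the same argument and Lemma B.1 handle $\iota(X,Y)-k(Y)$, where $k(y)=\mathrm{KL}(\pi_y\|\mu)$. Finally, $\nabla k=b^2\operatorname{Cov}_\pi(X,H)$, so $\rho^2|\nabla k|^2\le Cb^2(d+|y|^2)$. Maurey–Pisier and (9) show that $k(Y)-J(b)$ is $L$-tame. This proves the claim.

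Call $y$ *good* if $\pi_y(|\iota-J(b)|\le\Delta)\ge\frac12$. By (4) and Markov's inequality, $Y$ is good with probability at least $1-\zeta$. For good $y$, changing measure gives

$$
\mu\big(\iota(\cdot,y)\ge L-3\Delta\big)\ge e^\Delta/(2N).
$$

So any specified $N-1$ of the centers include one with $\iota(x_j,y)\ge L-3\Delta$, except with probability at most $\exp(-e^\Delta/4)$.

If such a center exists and $\lambda\ge b$, then for all $k$,

$$
G_k^0\le e^{(\lambda/b)(\ell_k-\max_j\ell_j)}\le e^{\ell_k-\max_j\ell_j}\le e^{3\Delta}e^{\ell_k}/N. \tag{10}
$$

Let $\mathcal E=\{Y\text{ is good and }\max_j\ell_j\ge L-3\Delta\}$. This event is symmetric in the centers, and $\mathbb P(\mathcal E^c)\le\zeta$.

We also need crude bounds for use on $\mathcal E^c$. By Lemma B.1 applied to $\mu$ and by (9), $|x_j|^2-\bar v(0)$ is $d$-tame, while $b\langle Y,x_j\rangle$ and $bH(x_j,Y)$ are $L$-tame. Take a union bound over the $e^L$ centers, and use $|m_Y-m_0|\le Bb|Y|$. In $L^2$ norm, this gives

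$$
\big\|\max_j|x_j|^2+|m_Y|^2\big\|_2\le Cd,\qquad b\,\big\|\max_j|\langle Y,x_j-m_Y\rangle|+\max_j|H(x_j,Y)|\big\|_2\le CL. \tag{11}
$$

Steps 2–4 assume $\lambda\ge b$. Put $\theta=1/\tau$. By (7), $|\theta-b/\lambda|\le C\eta^2$ in this case.

#### Step 2: Response to one weight

Regard $G$ as a function of unnormalized log-weights $h$ in the convex set

$$
\mathcal W=\{h\in\mathbb R^N:\max h-\min h\le W\}.
$$

Write $\partial_j=\partial/\partial h_j$ and $\xi_j=x_j-m_Y$. Let $\Psi$ be either $G_k$ or $G_iG_k$ with $i\ne k$. Since $\sum_j\partial_j\Psi=0$,

$$
\nabla_y\Psi=\lambda\sum_j(\partial_j\Psi)\,\xi_j,\qquad \operatorname{div}_y\xi_k=-bv(Y).
$$

Apply the identity $\mathbb E_Y[\Psi\langle Y,\xi_k\rangle]=\rho^2\,\mathbb E_Y\operatorname{div}(\Psi\xi_k)$ and divide by $\lambda\rho^2\bar v$. For every fixed set of centers, we obtain

$$
\mathbb E_Y\partial_k\Psi-\frac b\lambda\,\mathbb E_Y\Psi=\mathbb E_Y\Big[\frac b\lambda\,r_k\Psi-\sum_jr_{kj}\,\partial_j\Psi\Big], \tag{12}
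$$

where

$$
r_{kj}=\frac{\langle\xi_k,\xi_j\rangle}{\bar v}-\mathbf 1_{j=k},\qquad r_k=\frac{v(Y)-\bar v}{\bar v}+\frac{\langle Y,\xi_k\rangle}{b\rho^2\bar v}.
$$

Put $R_{kj}=|r_k|+|r_{kk}|+|r_{kj}|$. For the two choices of $\Psi$, the absolute value of the integrand on the right of (12) is at most, respectively,

$$
G_k\sum_jG_jR_{kj}\qquad\text{and}\qquad G_iG_k\Big(R_{ki}+2\sum_jG_jR_{kj}\Big). \tag{13}
$$

We claim that, for a sufficiently large constant $\kappa$,

$$
\mathbb E\sum_{k,j}G_k^0G_j^0\,(R_{kj}-\kappa\eta)_+\le\zeta. \tag{14}
$$

On $\mathcal E$, apply (10) to both factors when $j\ne k$, and to one factor when $j=k$. The factors $e^{\ell_k}$ and $e^{\ell_j}$ turn the corresponding centers into independent draws from $\pi_Y$. Under that law, $Lr_k$, $Lr_{kk}$ and $Lr_{kj}$ are $L$-tame by (7) and (8). Since $\eta^2L=\Delta$, the contribution of $\mathcal E$ is at most $Ce^{6\Delta-c\kappa^2\Delta}\le\zeta$. On $\mathcal E^c$, use Cauchy–Schwarz and the bound $\|\max_{k,j}R_{kj}\|_2\le C$ from (11). This proves (14).

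Fix $i$ and a measurable $f:\mathbb R^d\to[1,2]$. Define

$$
A(h)=\mathbb E[f(x_i)G_i],\qquad D_k(h)=\mathbb E[f(x_i)G_iG_k]\quad(k\ne i).
$$

Then $A\ge e^{-W}/N$, $\partial_kA=-D_k$ and $\partial_iA=\sum_{k\ne i}D_k$.

Multiply (12) by $f(x_i)$ and average over the centers. In (13), use $R\le\kappa\eta+(R-\kappa\eta)_+$. By comparison with equal weights, exchangeability and (14), the positive parts contribute at most $\zeta/N$ and $\zeta/N^2$, respectively. Thus, throughout $\mathcal W$,

$$
|\partial_iA-\theta A|\le C\eta A,\qquad |\partial_kD_k-\theta D_k|\le C\eta D_k+\zeta/N^2. \tag{15}
$$

For distinct $i,k,l$, exchangeability also gives

$$
|\partial_lD_k|=2\,\mathbb E[f(x_i)G_iG_kG_l]\le Ce^{3W}/N^3\le\zeta/N^2. \tag{16}
$$

#### Step 3: Response to all weights

For $k,l\ne i$, swapping $h_k$ and $h_l$ turns $D_k$ into $D_l$. Integrate (15) and (16) along the segment joining the two weight vectors. Grönwall's inequality gives

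$$
D_l=e^{\theta(h_l-h_k)}D_k\,(1+O(\eta W))+O(\zeta/N^2).
$$

Let $\tilde p_k=e^{\theta h_k}/\sum_le^{\theta h_l}$, and note that $\tilde p_i\le e^W/N\le\zeta$. Sum over $l\ne i$ and use the first bound in (15). The result is

$$
\partial_i\log A=\theta+O(\eta),\qquad \partial_k\log A=-\tilde p_k\big(\theta+O(\eta+\theta\eta W)\big)\quad(k\ne i). \tag{17}
$$

Set $s_k=Np_k^{(\tau)}$, and join equal weights to $p$ by the path

$$
e^{\theta h_k(t)}=1-t+ts_k,\qquad 0\le t\le1 .
$$

This path stays in $\mathcal W$ and satisfies $\sum_k\tilde p_k\dot h_k=0$. The $s_k$ average to one and are at least $e^{-\theta W}$, so

$$
\sum_k\tilde p_k|\dot h_k|=\frac1{\theta N}\sum_k|s_k-1|\le2\min\{1/\theta,W\}.
$$

Hence (17) gives $\frac d{dt}\log A=(\theta+O(\eta))\dot h_i+O(\eta W)$. The coordinate $h_i$ is monotone and changes by at most $W$. Integrating,

$$
\mathbb E[f(x_i)q_i]=e^{O(\eta W)}s_iA(0)=e^{O(\eta W)}\,p_i^{(\tau)}\int f\phi\,d\mu .
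$$

Every function bounded by one in absolute value is a difference of two admissible functions $f$. Therefore

$$
\mathbb E\,\Big|\frac{\mathbb E[q_i\mid x_i]}{p_i^{(\tau)}}-\phi(x_i)\Big|\le C\eta W. \tag{18}
$$

#### Step 4: Self-averaging

Let $\psi(x)=\mathbb E_Ye^{\iota(x,Y)}=d\nu_b/d\mu$. Let $P_x$ be the law of $Y$ tilted by $e^{\iota(x,Y)}/\psi(x)$. It is the conditional law of $Y$ given $X=x$ in Step 1. Define the overlap

$$
\Omega(y,y')=\int\min\{e^{\iota(x,y)},e^{\iota(x,y')}\}\,\mu(dx).
$$

We first show that

$$
\int\mathbb E_{P_x\otimes P_x}\Omega\ \nu_b(dx)\le Ce^{-cL}. \tag{19}
$$

Split space along the hyperplane bisecting $m_y$ and $m_{y'}$. Lemma B.1 then gives

$$
\Omega(y,y')\le2\exp\big(-|m_y-m_{y'}|^2/(8B)\big).
$$

The density $e^{-V}$ of $P_x$ has $\nabla^2V=\rho^{-2}I+b^2\operatorname{Cov}(\pi_y)$, which lies between $\rho^{-2}I$ and $C\rho^{-2}I$. Hence $\mathbb E_{P_x}|\nabla V|^2=\mathbb E_{P_x}\operatorname{tr}\nabla^2V\le Cd/\rho^2$. With $\bar m=\mathbb E_{P_x}m_Y$, integration by parts gives

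$$
b\,\mathbb E_{P_x}v(Y)=\mathbb E_{P_x}\langle m_Y-\bar m,\nabla V\rangle\le\frac{C\sqrt d}{\rho}\big(\mathbb E_{P_x}|m_Y-\bar m|^2\big)^{1/2}.
$$

By Markov's inequality and (8), the set of $x$ with $\mathbb E_{P_x}v<\bar v/4$ has $\nu_b$-measure at most $2\,\mathbb P(v(Y)<\bar v/2)\le Ce^{-cL}$.

For every other $x$, the last display and (7) show that $|m_Y-m_{Y'}|$ has second moment at least $cL$ under $P_x\otimes P_x$. This function of $(Y,Y')$ is $\sqrt2Bb$-Lipschitz, so it concentrates with variance proxy $Cb^2\rho^2\le C$. It therefore exceeds $c\sqrt L$ with probability at least $1-e^{-cL}$. This proves (19).

Now put $M=e^{W+3\Delta}$ and truncate $q_i$:

$$
\hat q=\mathbb E_Y\big[\mathbf 1_{Y\text{ good}}\min\{G_i,\,Me^{\ell_i}/N\}\big].
$$

By (10), $\mathbb E|q_i-\hat q|\le\mathbb E[G_i\mathbf 1_{\mathcal E^c}]\le\zeta/N$.

Deleting mode $j\ne i$ from the denominator replaces $G_i$ by $G_i/(1-G_j)$. This increases the minimum by at most $G_jMe^{\ell_i}/N$. Efron–Stein, applied conditionally on $x_i=x$, gives

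$$
\operatorname{Var}(\hat q\mid x_i=x)\le\frac{M^2\psi(x)^2}{N^2}\,\mathbb E_{P_x\otimes P_x}\Big[\mathbf 1_{Y,Y'\text{ good}}\ \mathbb E_{(x_j)_{j\ne i}}\sum_{j\ne i}G_j(Y)G_j(Y')\Big].
$$

For good $Y$ and $Y'$, bound (10) holds at both points except with probability at most $2\exp(-e^\Delta/4)$ over the other centers. Bound each product by the smaller of its two factors. The inner expectation is then at most $M\Omega(Y,Y')+2\exp(-e^\Delta/4)$.

Take square roots, integrate over $x\sim\mu$, and use $\psi\mu=\nu_b$, Jensen's inequality and (19):

$$
\mathbb E\big|\hat q-\mathbb E[\hat q\mid x_i]\big|\le\frac MN\Big(CMe^{-cL}+2e^{-e^\Delta/4}\Big)^{1/2}\le\frac\zeta N .
$$

Thus $\mathbb E|q_i-\mathbb E[q_i\mid x_i]|\le\zeta/N$. Since $p_i^{(\tau)}\ge e^{-W}/N$, this and (18) prove part (a) for $\lambda\ge b$.

#### Step 5: The case $\lambda<b$

Here $\tau=1$. Set

$$
U_j=e^{\iota_\lambda(x_j,Y)},\qquad S=\sum_jp_jU_j,\qquad S^0=\frac1N\sum_jU_j,\qquad K=e^{L-\Delta}.
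$$

Given $Y$, the $U_j$ are independent with mean one, and $G_i/p_i=U_i/S$.

The set $\{x:e^{\iota_\lambda(x,y)}>K\}$ is a ball centered at $y$, or is empty. It has at least as much mass under $\pi_{y,b}$ as under $\pi_{y,\lambda}$, because their density ratio decreases with $|x-y|$. Consequently, by (8),

$$
\mathbb E(U_j-K)_+\le\mathbb E(e^{\ell_j}-K)_+\le\mathbb P\big(\iota(X,Y)>L-\Delta\big)\le\zeta .
$$

Truncating at $K$ and bounding the conditional variance gives

$$
\mathbb E|S-1|\le2\zeta+\Big(K\sum_jp_j^2\Big)^{1/2}\le2\zeta+e^{(W-\Delta)/2}.
$$

So $S$ is within $\zeta$ of one in $L^1$, and the same holds for $S^0$ and $S-p_iU_i$.

Since $S\ge e^{-W}S^0$, separating the cases $S^0\ge\frac12$ and $S^0<\frac12$ gives

$$
U_i\Big|\frac1S-1\Big|\le2e^W\Big(U_i\min\{|S-1|,1\}+\frac{U_i}{S^0}\mathbf 1_{S^0<1/2}\Big).
$$

By exchangeability, the second term in parentheses has expectation $\mathbb P(S^0<\frac12)\le\zeta$. By conditional independence, the first has expectation at most

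$$
\mathbb E|S-p_iU_i-1|+\mathbb E\big[U_i\min\{p_iU_i,1\}\big]\le\zeta+2p_iK+2\,\mathbb E(U_i-K)_+ .
$$

Hence $\mathbb E|q_i/p_i-\mathbb E_YU_i|\le\zeta$. Applying this with equal weights and conditioning on $x_i$ gives $\mathbb E|\phi(x_i)-\mathbb E_YU_i|\le\zeta$. This completes part (a).

#### Step 6: The positional factor

Let $b_*=\min\{\lambda,\lambda_c\}$. Given $Y$, the center selected under equal weights has $\mu$-density $N\,\mathbb E[G_1^0\mid x_1=x,Y]$. Convexity of relative entropy and Jensen's inequality for $u\log u$ give

$$
\mathrm{KL}(\phi\mu\,\|\,\nu_{b_*})\le\mathbb E\sum_jG_j^0\big[\log(NG_j^0)-\iota_{b_*}(x_j,Y)\big].
$$

The bracket is at most $L+\max_j|\iota_{b_*}(x_j,Y)|$, whose $L^2$ norm is at most $CL$ by (6) and (11). An event of probability $\zeta$ therefore contributes at most $\zeta$.

If $\lambda<b$, the bracket equals $-\log S^0$. This is at most $\log2$ outside such an event.

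If $\lambda\ge b$, then (6) and (10) bound the bracket on $\mathcal E$ by

$$
3\Delta+(b_*-b)\Big(\max_j|H(x_j,Y)|+C\lambda_c(d+|Y|^2)\Big).
$$

By (7) and (11), this has expectation at most $C\Delta$. Part (b) follows. ∎

### B.4 Proofs of Corollaries 4.1–4.3

*Proof of Corollary 4.1.* The hypotheses force $d$ to be large. Under $\pi_{y,b}$, the cosine $t$ between $X$ and $y$ has density proportional to

$$
e^{kt}(1-t^2)^{(d-3)/2},\qquad k=b|y|\sqrt d .
$$

This density is $(d-3)$-strongly log-concave. Its mode is $t_0=r(k/(d-3))$, where $r$ is the inverse of $u\mapsto u/(1-u^2)$ on $[0,1)$. Integration by parts gives $\mathbb E(t-t_0)^2\le1/(d-3)$. So the variance of $X$ along $y$ is at most $d/(d-3)$. By symmetry, the other covariance eigenvalues are at most $d/(d-1)$. This verifies (A1).

Put $a=b\rho$. The function $r$ is 1-Lipschitz, and $|Y|/\rho=\sqrt d+O(1)$ in $L^2$. Uniformly for bounded $a$, we get

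$$
\bar v(b)=d\big(1-r(a)^2\big)+O(\sqrt d),\qquad \mathbb E\,\partial_bF_b=\rho d\,r(a)+O(\rho\sqrt d).
$$

It follows that

$$
J(b)=d\,j(a)+O(a\sqrt d),\qquad j(a)=a\,r(a)-\int_0^ar=-\tfrac12\log\big(1-r(a)^2\big).
$$

Since $j$ is unbounded and $L\le Bd$, (A2) holds with a constant depending only on $B$.

The solution of $d\,j(a)=L$ is $a_*=\alpha_*/(1-\alpha_*^2)\asymp\sqrt{L/d}$. On bounded intervals $j'(a)\asymp a$, so

$$
\lambda_c\rho=a_*+O(d^{-1/2})=a_*\big(1+O(L^{-1/2})\big).
$$

Also $\lambda\rho=\gamma\alpha/(1-\alpha^2)$. Thus the inverse temperatures in (1) and in Theorem 3.4 differ by $O(L^{-1/2})$. This changes each $p_i^{(\tau)}$ by a factor $1+O(\varepsilon)$. Finally, $\phi\equiv1$ by rotation invariance. ∎

*Proof of Corollary 4.2.* Let $\Psi=G_1^0(1-G_1^0)$. Then

$$
\nabla\phi(x)=N\lambda\,\mathbb E[\Psi\,(Y-x)\mid x_1=x].
$$

Gaussian integration by parts gives $\mathbb E_Y[\Psi Y]=\lambda\rho^2\sum_j\mathbb E_Y[\partial_j\Psi]\,x_j$, and $\sum_j|\partial_j\Psi|\le2G_1^0$. By exchangeability and (11),

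$$
\int|\nabla\phi|\,d\mu\le(2\lambda^2\rho^2+\lambda)\,\mathbb E\max_j|x_j|\le C\lambda^2\rho^2\sqrt d\le C\tau^2L/\sqrt d .
$$

Here we used $\lambda\rho^2\ge\gamma^2\ge1$, $\lambda\le\tau\lambda_c$ and (7).

By Caffarelli's (2000) contraction theorem, $\mu$ is the image of a standard Gaussian under a $\sqrt B$-Lipschitz map. Maurey–Pisier with $\Phi=|\cdot|$ then gives $\int|\phi-1|\,d\mu\le C\int|\nabla\phi|\,d\mu$. Combine this with Theorem 3.4(a). ∎

*Proof of Corollary 4.3.* Here $\pi_{y,b}=\mathcal N\big(\frac{by}{1+b},\frac I{1+b}\big)$, so (A1) holds. Moreover, $\nu_b=\mathcal N(0,\sigma_b^2I)$, where

$$
\sigma_b^2=\frac1{1+b}+\frac{b^2\rho^2}{(1+b)^2},\qquad J(b)=\frac d2\big[\log(1+b)+\sigma_b^2-1\big].
$$

Let $b_0=N^{2/d}-1$. The stated parameters give $\lambda=\tau b_0$ and $\rho^2=1+1/b_0$. Hence $\sigma_{b_0}^2=1$ and $J(b_0)=\log N$, so $\lambda_c=b_0$ and $\nu_{\lambda_c}=\mu$. Condition (A2) holds because $\lambda_c\rho=\sqrt{b_0(1+b_0)}\le e^{2B}$ and $\bar v(b)=d/(1+b)$. ∎
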